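# Dilation Attacks on Linear Contextual Bandits: The Price of Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker can take control of LinUCB merely by dilating some of the contexts it is shown. Known defenses pay at least linearly for the total perturbation $C$, although a dilation never changes which arm is best. We ask how much harm dilations can do to the best possible learner, and find that the answer depends on its running time. In exponential time, regret $\tilde O(\sqrt T)$ is achievable even if every context is dilated. For any $R\ge\sqrt T$, we give a polynomial-time algorithm with regret $\tilde O(R+\sqrt{CT/R})$ that does not know $C$. We then prove that the exponents of this trade-off are optimal unless DNF formulas are learnable in polynomial time. In particular, the best polynomial-time regret exponent under unlimited dilations is $2/3$. The algorithm also tolerates perturbations of the directions of the contexts.

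## 1 Introduction

A recommender system built on a bandit algorithm trusts both the description of each user and the feedback it receives. Attacks on the feedback are well studied [11, 18]. Garcelon et al. [7] showed that the description is also a weak point. Their ConicAttack multiplies a context by a positive scalar whenever LinUCB is about to pull an unwanted arm. That arm then looks poor relative to the size of its contexts, and LinUCB abandons it.

Later defenses charge a context attack for its total norm $C$. Ding et al. [6] obtain regret $\tilde O((C+1)T^{3/4})$ for unknown $C$, omitting the dimension. A context attack can also be treated as a corruption of the rewards. This gives $\tilde O(\sqrt T+C)$, efficiently for known $C$ [10] and with an inefficient algorithm for unknown $C$ [19]. All these bounds are vacuous when a constant fraction of the contexts is rescaled by a constant factor.

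Dilations are special, however, because they preserve the ranking of the arms. It is tempting to normalize every context and ignore the attack. But the mean reward is then linear only up to a hidden factor, which is common to all arms and changes at each round. The closest earlier model is the adversarial scaling of Lykouris et al. [15], which has such a factor but no contexts. The semiparametric bandits of [13] have contexts, but their hidden term is additive and can be removed by centering the features.

**Contribution.** We determine what dilations are worth to an attacker. The rates below omit logarithms and polynomial factors in the dimension and the number of arms.

- We give a polynomial-time algorithm, RatioDuel, with regret $R+\sqrt{CT/R}$ for any chosen $R\ge\sqrt T$. With $R=\sqrt T$, the earlier attack term $C$ becomes the geometric mean of $C$ and $\sqrt T$. Tuning $R$ to a known budget gives $\sqrt T+(CT)^{1/3}$.
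- We show that no polynomial-time algorithm improves the exponents of this trade-off, unless DNF formulas are efficiently learnable. The attack is oblivious, the contexts are i.i.d., and there are two arms. The obstruction is purely computational, since Exp4 achieves $\sqrt T$ in exponential time.
- If some arm always has mean reward at least $\nu$, as ConicAttack itself assumes, RatioDuel has regret $\sqrt T/\nu$ under unlimited dilations.

## 2 Preliminaries

There are $K\ge2$ arms with parameters $\theta_a\in\mathbb R^d$, and a known horizon $T\ge4$. At time $t$ the true context is $x_t$, and the attacker shows the learner a nonzero vector $\tilde x_t$. The learner pulls $a_t$ and observes a reward $r_t$ with conditional mean $m_{t,a_t}$, where $m_{t,a}=\langle\theta_a,x_t\rangle$.

Both $x_t$ and $\tilde x_t$ may depend on the whole past and on the learner's state, but not on its random draw at time $t$. We write $\mathbb E_t$ for expectation given everything that precedes this draw. The regret is
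$$R_T=\mathbb E\sum_{t=1}^T\big(\max_a m_{t,a}-m_{t,a_t}\big).$$

**Assumption 1.** For all $t$ and $a$, we have $\|x_t\|\le1$, $\|\theta_a\|\le1$, $m_{t,a}\in(0,1]$ and $r_t\in[-1,1]$.

This is the assumption of [7], rescaled and with bounded noise. Sub-Gaussian noise is treated in App. A.4.

Let $u_t=\tilde x_t/\|\tilde x_t\|$ and $s_t=\max\{0,\langle x_t,u_t\rangle\}$. Define
$$c_t=\min\{\|\tilde x_t-x_t\|,2\},\qquad c_t^\perp=\|x_t-s_tu_t\|.$$
An attack has *cost* at most $C$ if $\sum_tc_t\le C$ almost surely, and *angular cost* at most $B$ if $\sum_tc_t^\perp\le B$ almost surely. Every attack has cost at most $2T$. A *dilation attack* shows a positive multiple of $x_t$ at each round, so its angular cost is zero. In general,
$$|m_{t,a}-s_t\langle\theta_a,u_t\rangle|\le c_t^\perp. \tag{1}$$

An algorithm is *efficient* if its running time is polynomial in $K,d,T$. For upper bounds we count arithmetic operations. The notation $\tilde O$ hides powers of $\log(KT)$, and $\|x\|_V^2=x^\top Vx$.

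## 3 Online Defenses against Dilations

Without a limit on computation, dilations are harmless. The following benchmark is a standard covering argument (App. A.1).

**Proposition 1.** *Exp4, run with at most $(3T)^{Kd}$ experts, has $R_T\le2K\sqrt{2dT\log(3T)}+2+2B$ against every attack of angular cost at most $B$.*

**Defense idea.** An efficient learner can use the fact that ratios of mean rewards survive a dilation. For each ordered pair of arms $(b,a)$, we predict the two means up to scale, as $(\hat m_a,\hat m_b)$. The statistic $\hat m_bm_a-\hat m_am_b$ vanishes when the predicted ratio is right, whatever $s_t$ is.

A Newton step for this statistic would weight the design matrix by the hidden scale $s_t$. We use the observed reward of arm $b$ as the weight instead. The cost of trying $a$ in place of $b$ and the growth of the determinant are then both proportional to $m_b$, so the second pays for the first.

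This weight underestimates $s_t$ by the factor $\langle\theta_b,u_t\rangle$, which may be tiny. We compensate by dividing $u_t$ by an upper confidence bound on that factor. The right confidence radius depends on $C$, so we concatenate the features obtained from $O(\log T)$ radii. The analysis can compare with a parameter that is zero on all the wrong blocks.

The confidence bounds use the weighted regression of [10]. Let $\bar x_t=\min\{1,\|\tilde x_t\|\}u_t$ and, for a parameter $\eta$, set
$$V_{t,b}=I+\sum_{i<t,\,a_i=b}v_i\bar x_i\bar x_i^\top,\qquad \hat\theta_{t,b}=V_{t,b}^{-1}\sum_{i<t,\,a_i=b}v_ir_i\bar x_i,$$
where $v_i=\min\{1,\eta/\chi_i\}$ and $\chi_i=\|\bar x_i\|_{V_{i,a_i}^{-1}}$. We also borrow the second-order update from Online Newton Step [9], gap-dependent exploration from [2], and the use of a stationary distribution from [3].

---

**Figure 1: RatioDuel.**

**Input:** $B\in[\sqrt T,T]$ and $\omega\ge2$. Set $\eta=1/B$, $J=\lceil\log_2T\rceil$, $D=2(J+1)d$ and
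$$\beta_j=2^j+1+\sqrt{d\log(1+T)+2\log(KT)}.$$
Each ordered pair $(b,a)$ of distinct arms keeps a vector $w=(w^+,w^-)\in\mathbb R^D$, initially $0$, and a $D\times D$ matrix $A$, initially $I$.

**For** time $t=1,\dots,T$ **do**

1. For each arm $b$, set $U^0_{t,b}=1$. For $1\le j\le J$, let $U^j_{t,b}$ be $\langle\hat\theta_{t,b},u_t\rangle+\beta_j\|u_t\|_{V_{t,b}^{-1}}$ clipped to $[1/T,1]$. Set $\phi_b=(u_t/U^j_{t,b})_{j=0}^J$.
2. For each pair, compute $P=\langle w^+,\phi_b\rangle$ and $Q=\langle w^-,\phi_b\rangle$. If $|P|<|Q|$, set $(\hat m_a,\hat m_b)=(P/Q,1)$ and $g=1-P/Q$. Otherwise set $(\hat m_a,\hat m_b)=(1,Q/P)$ and $g=0$, with $0/0=0$. Then set
$$\psi=(\hat m_b\phi_b,-\hat m_a\phi_b),\quad \rho=\|\psi\|_{A^{-1}},\quad \gamma=\max\{g,\omega\rho\},$$
$$q_{ba}=(\omega\rho/\gamma)^2,\qquad \kappa=\eta\omega/\gamma.$$
3. Draw $a_t$ from the stationary distribution $\pi$ of the continuous-time chain that jumps from $b$ to $a$ at rate $q_{ba}$. Observe $r_t$.
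4. For each pair, set $\hat r_b=r_t\mathbb 1\{a_t=b\}$, $\hat r_a=\frac{\pi_b}{\pi_a}r_t\mathbb 1\{a_t=a\}$ and $\hat z=\hat m_b\hat r_a-\hat m_a\hat r_b$. Replace $(A,w)$ by
$$A'=A+\frac{\kappa\hat r_b}{\max\{1,\rho\}}\psi\psi^\top,\qquad w'=w+\kappa\hat z\,(A')^{-1}\psi.$$

---

A round takes $O(K^2D^2+K^3)$ operations.

**Theorem 1.** *Against every attack of angular cost at most $B$ and cost at most $C$, RatioDuel satisfies*
$$R_T=\tilde O\big(K^2d\,\omega B+K^2\sqrt{dBC/\omega}\big).$$
*If moreover $\max_am_{t,a}\ge\nu>0$ at every round, then*
$$R_T=\tilde O\big(K^2d\,\omega B+K^3B/(\omega\nu)\big).$$
*The algorithm is given neither $C$ nor $\nu$.*

The proof is in App. A.2. For dilation attacks we take $B=\sqrt T$ and write $R=\omega\sqrt T$. The first bound becomes
$$R_T=\tilde O\big(K^2dR+K^2\sqrt{dCT/R}\big). \tag{2}$$

**Comparison with earlier defenses.** The table gives the dependence on $T$ and $C\ge\sqrt T$ under dilation attacks.

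| Algorithm | Efficient | Needs $C$ | Regret | Regret if $C\asymp T$ |
|---|---|---|---|---|
| He et al. [10] | yes | yes | $C$ | $T$ |
| Wei et al. [19] | no | no | $C$ | $T$ |
| Exp4 (Prop. 1) | no | no | $\sqrt T$ | $\sqrt T$ |
| RatioDuel, $\omega=2$ | yes | no | $C^{1/2}T^{1/4}$ | $T^{3/4}$ |
| RatioDuel, tuned $\omega$ | yes | yes | $(CT)^{1/3}$ | $T^{2/3}$ |

**General context attacks.** With known budgets, the choice $\omega=\max\{2,(C/B)^{1/3}\}$ gives regret $\tilde O(K^2d(B+B^{2/3}C^{1/3}))$. For fixed $K$ and $d$, this improves on $\sqrt T+C$ whenever both $\sqrt T$ and the angular cost are polynomially smaller than $C$.

## 4 Dilation Attacks on Every Efficient Algorithm

**Setting.** We now take two arms, i.i.d. contexts and rewards in $\{-1,1\}$. The attacker only rescales all contexts to a common norm $\delta\le1$. It needs no access to the learner.

We say that *DNF is learnable* if DNF formulas with $n$ variables and $M$ terms can be PAC learned under every distribution, with any efficiently evaluable hypothesis, in time polynomial in $n$, $M$ and the inverse accuracy and confidence. This is false if random $k$-SAT is hard to refute in the sense of [4], or if local pseudorandom generators with polynomial stretch exist in the sense of [5].

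**Attack idea.** Let the mean of arm 1, per unit of norm, essentially count the violated literals of one term of a formula $f$. Arm 2 is slightly better on the inputs that satisfy this term. We choose the hidden norms so that the rewards of arm 1 reveal only the value of $f$.

The remaining information lies in the small rewards of arm 2, and reading it takes many pulls. A learner with low regret on unattacked instances cannot afford those pulls unless it can tell the values of $f$ from coin flips.

Isolating one term of a formula is an idea from reliable learning [12]. The passage from testing to learning follows [17]. Hiding a change in a rarely pulled arm is standard in bandit lower bounds, for example in [8].

**Theorem 2.** *Let $1/2\le p_0<p\le1$ and $p_1<(1+p-p_0)/2$. Suppose that an efficient algorithm satisfies, on all instances of this setting,*

- *$R_T\le\mathrm{poly}(d)\,T^{p_0}$ without attack, and*
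- *$R_T\le\mathrm{poly}(d)\,T^{p_1}$ under every such attack of cost at most $T^p$.*

*Then DNF is learnable.*

The proof is in App. A.3. The algorithm may depend on $p$. Since the inequalities are strict, logarithmic factors do not affect the conclusion.

**Corollary 1.** *Assume that DNF is not learnable. Consider dilation attacks of cost at most $T^p$, with $1/2<p\le1$, and allow polynomial factors in $K$ and $d$.*

1. *For $1/2\le p_0\le(1+p)/3$, the best regret exponent under attack, among efficient algorithms with unattacked regret $\tilde O(T^{p_0})$, is $(1+p-p_0)/2$.*
2. *The best regret exponent among all efficient algorithms is $(1+p)/3$.*

The upper bounds are (2) with $R=2T^{p_0}$, taking $p_0=(1+p)/3$ for the second claim. The first lower bound is Theorem 2. For the second, an exponent $p_1<(1+p)/3$ would also hold without attack, and Theorem 2 would apply with $p_0=\max\{p_1,1/2\}$.

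## 5 Conclusion

Dilations cost an unrestricted learner nothing in its regret exponent. For efficient learners, and assuming that DNF is not learnable, they impose the trade-off of Corollary 1. An efficient learner that keeps regret $\sqrt T$ in the absence of attack can be driven to exponent $3/4$, and accepting a worse unattacked regret lowers this only to $2/3$.

We do not claim that the dependence on $K$ and $d$ is optimal, or that Theorem 1 is tight for angular costs above $\sqrt T$. The lower bound uses noise whose variance does not vanish with the mean, so the optimal exponent for rewards in $\{0,1\}$ remains open. This work is theoretical and reports no experiments.

## Broader Impact

The algorithm protects against a known attack and against unreliable feature scales in general. The instances behind the lower bound are artificial. They delimit what a defense can guarantee and do not give a practical attack on deployed systems.

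## A Proofs

### A.1 Proof of Proposition 1

Take a $(1/T)$-net of the unit ball with at most $(3T)^d$ points. Each $K$-tuple $(\theta'_a)_a$ of net points defines an expert that recommends $\arg\max_a\langle\theta'_a,u_t\rangle$. By (1), the tuple nearest to the true parameters loses at most $2/T+2c_t^\perp$ at time $t$.

With $N$ experts and rewards in $[0,1]$, Exp4 has expected regret at most $\sqrt{2TK\log N}$ against any fixed expert [14, Thm. 18.1]. For a fixed comparator, that proof also covers adaptively chosen rewards and advice. Rescaling from $[-1,1]$ doubles the bound. ∎

### A.2 Proof of Theorem 1

We may assume $C\le2T$. Note that $\eta\le1/2$ and $\eta^2T\le1$. We drop $t$ and the pair $(b,a)$ from the notation when they are clear.

**Basic facts.** As long as $A$ is positive definite, step 2 ensures
$$\langle w,\psi\rangle=0,\quad |\hat m_a|,|\hat m_b|\le1,\quad 0\le g<2,\quad 0<q\le1,\quad \kappa\rho=\eta\sqrt q. \tag{3}$$
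Let $Y=\kappa\rho\min\{\rho,1\}\hat r_b$, so that $|Y|\le\eta\le1/2$. Since $\psi\psi^\top\preceq\rho^2A$, we have $A'\succeq A/2$. Hence $A$ stays positive definite. Also, $\det A'=(1+Y)\det A$.

All rates are positive, so $\pi$ is unique and positive. It satisfies
$$\sum_{b\ne a}\pi_bq_{ba}=\pi_a\sum_{b\ne a}q_{ab}\quad\text{for every arm }a. \tag{4}$$
In particular, $\pi_bq_{ba}\le(K-1)\pi_a$. Writing $z=\hat m_bm_a-\hat m_am_b$, we obtain
$$\mathbb E_t\hat r_b=\pi_bm_b,\quad \mathbb E_t\hat r_b^2\le\pi_b,\quad \mathbb E_t\hat z=\pi_bz,\quad \mathbb E_t\hat z^2\le\frac{\pi_b^2}{\pi_a}+\pi_b\le\frac{K\pi_b}{q}. \tag{5}$$

For a fixed index $j$, put $h_{t,b}=s_tU^j_{t,b}$. Call $j$ *valid* at time $t$ if $U^j_{t,b}\ge\langle\theta_b,u_t\rangle$ for all $b$. In that case (1) gives $m_{t,b}\le h_{t,b}+c_t^\perp$. The index $0$ is always valid.

**Lemma 1.** *There are a deterministic index $j$ and a stopping time $\tau\le T+1$, with $\mathbb P(\tau\le T)\le1/T$, such that $j$ is valid at all $t<\tau$ and*
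$$\sum_{t<\tau}(h_{t,a_t}-m_{t,a_t})_+\le W$$
*for a deterministic $W=\tilde O(Kd(\sqrt d\,B+C))$.*

*Proof.* Take the smallest $j\ge1$ with $2^j\ge\eta C$. Since $\eta C\le2\sqrt T\le T$, we have $j\le J$. Also $2^j\le2+2\eta C$.

The vector $\bar x_t$ is the projection of $\tilde x_t$ on the unit ball. Thus $\|\bar x_t-x_t\|\le c_t$, and consequently $s_t\le\|\bar x_t\|+c_t$.

Let $\varepsilon_i=r_i-m_{i,a_i}$, which is conditionally $1$-sub-Gaussian. Summing over $i<t$ with $a_i=b$,
$$V_{t,b}(\hat\theta_{t,b}-\theta_b)=\sum v_i\varepsilon_i\bar x_i+\sum v_i\langle\theta_b,x_i-\bar x_i\rangle\bar x_i-\theta_b.$$
We bound the three terms in the $V_{t,b}^{-1}$-norm.

- Apply the self-normalized inequality [1, Thm. 1] to the vectors $\sqrt{v_i}\,\bar x_i\mathbb 1\{a_i=b\}$ and the noise $\sqrt{v_i}\,\varepsilon_i$. With probability at least $1-1/T$, for all $t$ and $b$, the first term has squared norm at most $\log\det V_{t,b}+2\log(KT)$. Here $\log\det V_{t,b}\le d\log(1+T)$.
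- The second has norm at most $\sum c_iv_i\chi_i\le\eta C$.
- The third has norm at most $1$.

Let $\tau$ be the first $t\le T$ at which $\|\hat\theta_{t,b}-\theta_b\|_{V_{t,b}}>\beta_j$ for some $b$, or $T+1$ if there is none. Then $\mathbb P(\tau\le T)\le1/T$ and $j$ is valid before $\tau$.

For $t<\tau$ and $b=a_t$, using $m_{t,b}\ge0$,
$$h_{t,b}\le c_t+\|\bar x_t\|U^j_{t,b}\le c_t+\max\{1/T,\ \langle\theta_b,\bar x_t\rangle+2\beta_j\chi_t\}\le m_{t,b}+2c_t+1/T+2\beta_j\chi_t.$$
Since $v_t\chi_t^2\le1$,
$$\sum_tv_t\chi_t^2\le2\sum_t\log(1+v_t\chi_t^2)=2\sum_b\log\det V_{T+1,b}\le2Kd\log(1+T).$$
Finally $\chi_t\le\eta+v_t\chi_t^2/\eta$, so $\sum_t\chi_t\le B(1+2Kd\log(1+T))$. The claim follows from $\beta_jB=\tilde O(\sqrt d\,B+C)$. ∎

Now fix any index $j$ and any stopping time $\tau\le T+1$ before which $j$ is valid. For the pair $(b,a)$, let $w^\star$ contain $\theta_a$ in block $j$ of its first half, $\theta_b$ in block $j$ of its second half, and zeros elsewhere. Write $h=h_{t,b}$ and
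$$\zeta=\langle w^\star,\psi\rangle,\qquad G=\kappa h\zeta^2,\qquad H=\kappa\rho\min\{\rho,1\}m_b.$$
Then $h\zeta=s_t(\hat m_b\langle\theta_a,u_t\rangle-\hat m_a\langle\theta_b,u_t\rangle)$, so (1) gives
$$|z-h\zeta|\le2c_t^\perp. \tag{6}$$

**Lemma 2.** *Let $\ell_{ba}=(m_a-m_b)_+-q_{ba}(m_a-m_b)$. For every $\lambda\in(0,1]$,*
$$\ell_{ba}\le\frac{2\omega}{\eta}H+\frac{G}{4\eta\omega\lambda}+2(\lambda h-m_b)_++2c_t^\perp.$$

*Proof.* Suppose first that $\gamma>2$. Then $\gamma=\omega\rho$, $q=1$, $\kappa\rho=\eta$ and $\min\{\rho,1\}\ge2/\omega$. Hence
$$\ell_{ba}=(m_b-m_a)_+\le m_b\le\frac{\omega}{2\eta}H.$$

Suppose now that $\gamma\le2$. Then $\rho\le1$, so $q\gamma m_b=\omega H/\eta$. We claim that
$$\ell_{ba}\le2q\gamma m_b+(|z|-\gamma m_b)_+. \tag{7}$$
If $|P|<|Q|$, then $m_b-m_a=gm_b-z$. Otherwise $-z=m_b-\hat m_bm_a\ge m_b-m_a$, because $m_a\ge0$. In both cases $m_b-m_a\le\gamma m_b+|z|$.

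If $m_a\le m_b$, then $\ell_{ba}=q(m_b-m_a)$, and (7) follows. If $m_a>m_b$, then $\ell_{ba}=(1-q)(m_a-m_b)$. This vanishes unless $q<1$. In that case $\gamma=g>0$, so $m_a-m_b=z-\gamma m_b$, and (7) follows again.

By (6) and the inequality $|\zeta|\le\zeta^2/(4\gamma\lambda)+\gamma\lambda$,
$$|z|-\gamma m_b\le\frac{h\zeta^2}{4\gamma\lambda}+\gamma(\lambda h-m_b)+2c_t^\perp.$$
Substitute $1/\gamma=\kappa/(\eta\omega)$ in the first term and use $\gamma\le2$ in the second. ∎

**Lemma 3.** *With inner sums over ordered pairs,*
$$\mathbb E\sum_{t<\tau}\sum_{(b,a)}\pi_bG\le5e^3K^2,\qquad \mathbb E\sum_{t\le T}\sum_{(b,a)}\pi_bH\le2K^2D\log(1+T^2)+K.$$

*Proof.* Fix a pair and let $\Psi=\|w-w^\star\|_A^2$, which is initially at most $2$. By (3), $\zeta=\langle w^\star-w,\psi\rangle$, so $\zeta^2\le\rho^2\Psi$. Expanding the update and using $A'\succeq A/2$,
$$\Psi'\le\Psi+\frac{\kappa\hat r_b}{\max\{1,\rho\}}\zeta^2-2\kappa\hat z\zeta+2\kappa^2\rho^2\hat z^2.$$
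For $t<\tau$ we bound the conditional expectations of the last three terms using (3) and (5).

- Since $m_b\le h+c_t^\perp$, the first is at most $\pi_bG+\eta c_t^\perp\Psi$.
- By (6), the second is at most $-2\pi_bG+4\eta c_t^\perp\sqrt\Psi\le-2\pi_bG+2\eta c_t^\perp(1+\Psi)$.
- The third is at most $2K\eta^2\pi_b$.

Therefore
$$\mathbb E_t[1+\Psi']+\pi_bG\le(1+3\eta c_t^\perp)(1+\Psi)+2K\eta^2\pi_b.$$
Multiply by $\exp(-3\eta\sum_{i\le t}c_i^\perp)$. This factor is known before the draw at time $t$ and lies in $[e^{-3},1]$. Telescoping gives
$$\mathbb E\sum_{t<\tau}\pi_bG\le e^3\Big(3+2K\eta^2\,\mathbb E\sum_{t\le T}\pi_b\Big).$$
Sum over pairs, using $\sum_{(b,a)}\pi_b=K-1$ and $\eta^2T\le1$. This proves the first claim.

For the second, $\log(1+Y)\ge Y-Y^2$ and (5) give
$$\mathbb E_t\log\det A'\ge\log\det A+\pi_bH-\eta^2\pi_b. \tag{8}$$
Since $\kappa\le\eta/\rho$ and $\rho\ge\|\psi\|/\sqrt{\operatorname{tr}A}$, we also have
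$$\operatorname{tr}A'\le\operatorname{tr}A+\eta\|\psi\|\sqrt{\operatorname{tr}A}.$$
Thus $\sqrt{\operatorname{tr}A}$ grows by at most $\|\psi\|\le\sqrt D\,T$ per round. The final matrix has trace at most $D(1+T^2)^2$, and hence log-determinant at most $2D\log(1+T^2)$. Summing (8) over rounds and pairs finishes the proof. ∎

**Proof of the theorem.** By (4), $\sum_{(b,a)}\pi_bq_{ba}(m_a-m_b)=0$. The conditional regret of a round is therefore
$$\sum_b\pi_b(\max_am_a-m_b)\le\sum_{(b,a)}\pi_b(m_a-m_b)_+=\sum_{(b,a)}\pi_b\ell_{ba}.$$
Lemmas 2 and 3 now give, for every $\lambda\in(0,1]$,
$$R_T\le T\,\mathbb P(\tau\le T)+\tilde O(K^2d\omega B)+\frac{26K^2B}{\omega\lambda}+2K\,\mathbb E\sum_{t<\tau}(\lambda h_{t,a_t}-m_{t,a_t})_+. \tag{9}$$

For the first bound, take $j$ and $\tau$ from Lemma 1. Since $(\lambda h-m)_+\le\lambda(h-m)_+$ for $m\ge0$, the last term of (9) is at most $2K\lambda W$. Choose $\lambda=\min\{1,\sqrt{KB/(\omega W)}\}$. The last two terms then sum to
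$$O\big(K^2B/\omega+\sqrt{K^3BW/\omega}\big)=\tilde O\big(K^2dB+K^2\sqrt{dBC/\omega}\big).$$

For the second bound, take $j=0$, $\tau=T+1$ and $\lambda=\nu/(4K)$. Since $h\le1$ and $\lambda\le\nu$,
$$(\lambda h-m_b)_+\le\frac\lambda\nu(\nu-m_b)_+\le\frac1{4K}(\max_am_a-m_b).$$
The last term of (9) is thus at most $R_T/2$, and we move it to the left side. ∎

### A.3 Proof of Theorem 2

Let $f$ be a DNF formula with $n$ variables and at most $M$ terms, and let $\mathcal P$ be any distribution on $\{0,1\}^n$. We build a test that distinguishes examples labeled by $f$ from examples with independent uniform labels. By adding dummy variables, assume that $n$ is a power of $4$.

**Parameters.** Set $d=2n$. Let $R_0=\mathrm{poly}(d)T^{p_0}$ and $R_1=\mathrm{poly}(d)T^{p_1}$ be the two assumed regret bounds. Let $\delta$ be $T^{p-1}$ rounded down to a power of two, and let $N=\lceil80nR_0/\delta\rceil$. Let $\xi$ be
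$$\min\Big\{\frac1{4n},\ \frac1{10\delta\sqrt N}\Big\}$$
rounded down to a power of two. The rounding makes all numbers used by the test dyadic.

We have $N/T\le\mathrm{poly}(n)T^{p_0-p}$. Since $p+p_0\ge1$, we also have $\delta\xi T\ge T^{(1+p-p_0)/2}/\mathrm{poly}(n)$. So we can choose $T=\mathrm{poly}(n,M)$ such that
$$T\ge96M,\qquad N\le\frac T{16M},\qquad R_1\le\frac{\delta\xi T}{640M}. \tag{10}$$

For $y\in\{0,1\}^n$, let $u(y)=(y,\mathbf 1-y)/\sqrt n\in\mathbb R^d$. This is a unit vector with one coordinate per literal. The vector $\mathbf e=(1,\dots,1)/\sqrt n\in\mathbb R^d$ has norm $\sqrt2$ and satisfies $\langle\mathbf e,u(y)\rangle=1$.

**The test.** Given $T$ examples $(y_t,l_t)$ with $y_t\sim\mathcal P$ and $l_t\in\{0,1\}$, run the algorithm on the contexts $\delta u(y_t)$. Answer its pulls with $\pm1$ rewards of mean
$$\frac\delta2\Big(\xi+\frac{1-l_t}n\Big)\ \text{ for arm 1},\qquad \delta\xi\ \text{ for arm 2}.$$
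Accept if arm 2 is pulled at least $N$ times, or if fewer than $3T/8$ labels equal $1$.

**Uniform labels.** The algorithm faces exactly an unattacked instance, with $x_t=\delta u(y_t)$ and
$$\theta_1=\Big(\frac\xi2+\frac1{4n}\Big)\mathbf e,\qquad\theta_2=\xi\mathbf e.$$
This instance satisfies Assumption 1, and arm 2 is suboptimal by at least $\delta/(8n)$. Its expected number of pulls is therefore at most $8nR_0/\delta\le N/10$. By the inequalities of Markov and Hoeffding, the test accepts with probability at most $0.1+e^{-T/32}\le0.2$.

**Labels given by $f$.** If $\mathcal P(f=1)<1/4$, the label count makes the test accept with probability at least $1-e^{-T/32}\ge0.8$.

Otherwise some term $\mathcal T$ of $f$ holds with probability at least $1/(4M)$. Being satisfiable, it has at most $n$ distinct literals. Let $k(y)$ count those that $y$ violates, and let $\mathbf v\in\{0,1\}^{2n}$ indicate their negations. Then $\|\mathbf v\|\le\sqrt n$ and $\langle\mathbf v,u(y)\rangle=k(y)/\sqrt n$. Consider the instance
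$$\theta_1=\frac12\Big(\frac{\mathbf v}{\sqrt n}+\xi\mathbf e\Big),\qquad \theta_2=\xi\mathbf e,\qquad x_t=s(y_t)u(y_t),$$
where
$$s(y)=\delta\,\frac{\xi+(1-f(y))/n}{\xi+k(y)/n}.$$
Since $f(y)=0$ implies $k(y)\ge1$, we have $0<s(y)\le\delta$. The mean rewards are
$$m_{t,1}=\frac\delta2\Big(\xi+\frac{1-f(y_t)}n\Big),\qquad m_{t,2}=\xi s(y_t)\in(0,\delta\xi].$$
Assumption 1 holds. Rescaling every context to norm $\delta$ costs at most $\delta T\le T^p$, so the algorithm has regret at most $R_1$ under this attack.

When $y_t$ satisfies $\mathcal T$, we have $s(y_t)=\delta$, and arm 1 is suboptimal by $\delta\xi/2$. By a Chernoff bound and (10), there are at least $T/(8M)$ such rounds with probability at least $0.95$. The expected number of them in which arm 1 is pulled is at most
$$\frac{2R_1}{\delta\xi}\le\frac T{320M}.$$
With probability at least $0.95$, this number is below $T/(16M)$. Hence, on the attacked instance, arm 2 is pulled at least $N$ times with probability at least $0.9$.

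The attacked instance and the test's simulation have the same displayed contexts and the same rewards for arm 1. For arm 2, their means $m,m'$ both lie in $[0,\delta\xi]$. The Kullback–Leibler divergence per pull is at most the $\chi^2$ divergence, which is
$$\frac{(m-m')^2}{1-m'^2}\le2\delta^2\xi^2.$$
Stop both processes at the $N$-th pull of arm 2, or at time $T$ if that comes first. By the chain rule and Pinsker's inequality, their total variation distance is at most $\delta\xi\sqrt N\le0.1$. The test therefore accepts with probability at least $0.8$.

**From the test to a learner.** We use the standard hybrid argument. Let $\alpha_i$ be the acceptance probability when the first $i$ labels are given by $f$ and the others are uniform. We have shown that $\alpha_T-\alpha_0\ge0.6$.

To predict $f(y)$, choose $i$ uniformly in $\{1,\dots,T\}$. Run the test on $i-1$ correctly labeled examples, then on $(y,l)$ for a uniform bit $l$, and then on $T-i$ uniformly labeled examples. Output $l$ if the test accepts and $1-l$ otherwise. Given $i$, the prediction is correct with probability $\frac12+\alpha_i-\alpha_{i-1}$. Its overall success probability is at least $\frac12+0.6/T$.

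Fixing all randomness except $y$ gives an efficiently evaluable hypothesis. Its advantage over $\frac12$ is at least $0.3/T$ with probability at least $0.6/T$. Polynomially many repetitions, followed by validation on fresh examples, find a hypothesis with advantage at least $0.1/T$ with high probability.

This is a polynomial-time weak learner with inverse-polynomial advantage under every distribution. By the equivalence of weak and strong learning [16], DNF is learnable. ∎

### A.4 Sub-Gaussian noise

Suppose, as in [7], that $\|\theta_a\|\le S$, $\|x_t\|\le L$ and the noise is conditionally $\sigma$-sub-Gaussian. Put $\bar\sigma=\sigma\sqrt{2\log(2T^2)}$. The learner divides contexts by $L$, clips rewards at $\pm(SL+\bar\sigma)$, and divides them by $SL+\bar\sigma$.

For the analysis, use auxiliary randomness to choose at each round an event of conditional probability exactly $T^{-2}$ that contains $\{|\varepsilon_t|>\bar\sigma\}$. On this event, replace the noise by its conditional mean given the event. By Jensen's inequality applied to $e^{\lambda\varepsilon_t}$, that mean has absolute value at most $\sigma\sqrt{2\log T^2}\le\bar\sigma$.

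The new noise is centered and bounded by $\bar\sigma$, so the rescaled process satisfies Assumption 1. We halt the attack in this process if it would exceed its budgets. The two processes agree with probability at least $1-1/T$. Proposition 1 and Theorem 1 therefore hold in the rescaled units, up to one additional unit of regret.
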